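# One Look per Slot: A Square-Root Gap for Refreshing Independent Markov Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that keeps copies of $N$ changing sources can often revisit only a few of them per step. Its schedule is usually judged against Whittle's relaxation, which enforces the budget only in expectation. We determine the worst-case gap of this relaxation, up to a constant, at every budget. The sources are independent Markov chains with known dynamics. A visit returns the current state exactly and does not affect it, and each source contributes an additive payoff bounded by $g$. If the relaxation gains $v$ per slot over default actions, then a schedule with at most $B$ visits per slot loses $O(\min\{\sqrt{gv},\,v/\sqrt B\})$ per slot, and some instances force this loss. In particular, the loss is $O(g\sqrt N)$ even with one visit per slot. The constant is absolute, and no indexability, stationarity, mixing or attractor condition is needed. For finite sources, the schedule is computed in polynomial time. The proof reduces general sources to binary staleness and uses random quotas to bound the backlog under arbitrarily bursty requests. For unknown time-homogeneous finite chains, a polynomial-time learner stays within $O(g\sqrt N)$ per slot of the known-model optimum, plus a total cost that is polynomial in the instance size and logarithmic in the horizon.

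## 1 Introduction

An agent that manages orders may hold thousands of shipment records and have time to recheck one of them per step. What it saw last determines when it should return. A parcel in a warehouse can be left for a day, while a parcel out for delivery needs frequent checks.

Anonymous (2026) studies this allocation problem for memoryless changes, where the age of a copy determines its staleness. In that paper's experiments, an index scheduler nearly meets a Lagrangian bound across budgets. The paper leaves reverting values, event-driven changes and changing priorities outside its model. We ask whether the bound remains nearly attainable for such sources, particularly when the budget stays small as the working set grows.

The usual explanation for a small gap is averaging within a slot. If the budget is proportional to $N$, the number of requested visits concentrates and almost every request can be served on time (Weber & Weiss, 1990; Hong et al., 2023; Zhang et al., 2025). With one visit per slot, a constant fraction of requests can collide however large $N$ is. Serving them late raises two difficulties. A missed observation may have been needed to choose the next visit. Also, slowly mixing sources can overload the budget for arbitrarily long periods.

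We handle the first difficulty by sampling the missed observations conditionally on the next real one. One visit then settles every outstanding request of a source. We handle the second by giving each source a random quota, which makes frequent requesters wait until their requests merge.

We make three contributions, all for independent sources with exact visits and bounded additive payoffs.

- We show that the worst-case gap of the relaxation has order $\min\{\sqrt{gv},v/\sqrt B\}$ (Theorems 1 and 3). The upper bound holds slot by slot and allows time-varying dynamics and payoffs. To our knowledge, it is the first guarantee for general Markov sources under which the loss per source vanishes at a fixed budget.
- We prove a backlog bound for a queue in which a source's requests merge (Theorem 2). After each source is discarded with probability $\varepsilon$, the expected backlog is $O(1/\varepsilon)$ at all times. Beyond independence across sources, the only assumption is that the expected load in each slot is within the budget.
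- For unknown time-homogeneous finite chains, we give a polynomial-time learner that keeps the $O(g\sqrt N)$ gap with no mixing assumption (Theorem 4).

## 2 A model of general sources

**Sources and visits.** There are $N$ sources and an integer budget $1\le B<N$. Write $m=\lceil N/B\rceil$. Source $i$ has state $X_i(t)$ in slot $t\ge0$, with values in a standard Borel space.

**Assumption 1 (Independent Markov sources).** *The processes $X_i$ are independent Markov chains that the agent does not affect. Their initial laws are arbitrary, and their transition kernels may depend on $i$ and $t$.*

**Assumption 2 (Exact visits).** *A visit to source $i$ in slot $t\ge1$ reveals $X_i(t)$. The agent receives no other observations.*

The dynamics are known until Section 4.

**Payoff.** After the visits in slot $t$, the agent takes an action $y$ for each source and earns $r_{i,t}(X_i(t),y)$. These payoffs are added. Visiting a source may enlarge its action set in that slot.

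**Assumption 3 (Bounded payoffs).** *All payoffs lie in $[-g,g]$, and each source always has a default action with payoff zero.*

Any loss with values in $[0,g]$ fits this form once we measure the saving over a fixed default action. A shortfall in payoff is then an excess cost. For example, let the state be uniform on $[0,1]$ and be redrawn with probability $p_i$ per slot, and pay $g_i$ for reporting it correctly. This recovers weighted staleness. Remote estimation with bounded distortion and opportunistic channel access also fit. We call the sources *finite* if their state and action sets are finite and listed explicitly.

**Objective.** A policy is *feasible* if it makes at most $B$ visits in every slot. Its expected payoff in slot $t$ is $G_t$.

**A bound for evaluating schedules.** A *rule* for source $i$ chooses visits and actions using only its own observations of that source and private randomness. We call its visits *requests*. Let $A_i(t)$ indicate a request, and put $x_i(t)=\mathbb E A_i(t)$. Let $v_i(t)$ be the expected payoff of the rule's action given its history. We require $v_i(t)\ge0$, which loses nothing because the default action is available. A *plan* is a family of independent rules with
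$$\sum_i x_i(t)\le B\qquad\text{for every }t. \tag{1}$$
Its value in slot $t$ is $V_t=\sum_i\mathbb E v_i(t)\le gN$.

**Proposition 1.** *For every feasible policy, some plan has $V_t\ge G_t$ for all $t$. For finite sources, a linear program of size polynomial in the input and $T$ finds a plan maximizing $\sum_{t\le T}V_t$.*

This is the time-indexed form of the relaxation of Whittle (1988). Corollary 1 treats the time-average form.

## 3 The price of a hard budget

Define
$$\Delta(v)=\min\Big\{\sqrt{gv},\ \frac{v}{\sqrt B}\Big\}. \tag{2}$$

**Theorem 1 (Square-root gap).** *Under Assumptions 1–3, fix a plan and a number $v>0$. There is a feasible policy such that, for every nonempty finite set $\mathcal T$ of slots on which the average of $V_t$ is at most $v$,*
$$\frac1{|\mathcal T|}\sum_{t\in\mathcal T}(V_t-G_t)\le130\,\Delta(v). \tag{3}$$
*In particular, $v=gN$ gives $G_t\ge V_t-130\,g\sqrt N$ in every slot and at every budget. For finite sources and the plan of Proposition 1, the policy runs in polynomial time.*

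The fraction of value lost is therefore $O(1/\sqrt{\max\{B,v/g\}})$. It is small when the budget is large. It is also small when many copies are useful at once, whatever the budget.

For stationary sources, let $U_H$ be the supremum of the average value over $H$ slots when (1) is imposed only on average over those slots. *Whittle's bound* is $v_{\mathrm W}=\limsup_H U_H$. By Proposition 1, it bounds the long-run average payoff of every feasible policy.

**Corollary 1 (Whittle's bound).** *Suppose also that the sources are stationary and that payoffs and action sets do not depend on time. Some feasible policy earns at least $v_{\mathrm W}-132\,\Delta(v_{\mathrm W})$ in every slot $t\ge N^2$. For finite sources, it is computed in polynomial time.*

**Corollary 2 (Approximation scheme).** *For finite sources and each fixed $\varepsilon>0$, a feasible policy within $\varepsilon gN$ per slot of the $T$-slot optimum can be computed in time polynomial in the input and $T$.*

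### 3.1 From missed observations to binary staleness

Say that a visit *returns a log* if it reveals the source's whole trajectory up to the current slot.

**Proposition 2 (Logs can be simulated).** *Under Assumptions 1–2, every feasible policy that uses logs can be simulated by a feasible policy without them, with the same expected payoff in every slot.*

*Proof sketch.* After a visit, draw the unseen part of the trajectory from its conditional law given the observed endpoints. By the Markov property, this draw has the correct joint law with the source's future. □

With logs, the agent can run a plan in the background. A source falls *behind* when its rule makes a request, and becomes *current* at its next visit, which may be in the same slot. That visit lets the agent replay the rule up to the present, however many requests it missed. While the source is current, the agent can take the rule's action and knows when the next request occurs.

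The remaining problem is to keep few sources behind. It is a binary staleness problem in which requests play the role of changes. These changes have total rate at most $B$, but their dependence over time is arbitrary.

### 3.2 Random quotas

The scheduler uses no statistics of the requests. It only needs to learn when a current source makes a request and, at each visit, how many requests the source has made in the present frame.

**Algorithm 1** Random-quota refresh

*Input.* An integer $w\ge1$ with $\theta\triangleq(Bw)^{-1/2}\le1/32$.

1. Once and for all, draw independent quotas $K_i\in\{0,1,\dots\}$ with
$$\mathbb P(K_i\ge n)=(1-32\theta)\,e^{-2\theta(n-1)},\qquad n\ge1. \tag{4}$$
Discard the sources with $K_i=0$ and retain the others.
2. Begin a frame. If $Q$ retained sources are behind, put them all in the queue. The frame lasts $\ell w$ slots, where $\ell=1+\lfloor\theta Q/16\rfloor$.
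3. When a current retained source makes its $n$th request of the frame, add it to the queue if $n\le K_i$. Otherwise suspend it until the frame ends.
4. In each slot, after the new requests, visit $B$ uniformly chosen members of the queue, or all members if there are fewer. They become current and leave the queue.
5. When the frame ends, return to step 2.

Let $Q_t$ count the retained sources that are behind after slot $t$.

**Theorem 2 (Backlog under arbitrary bursts).** *Let $A_1,\dots,A_N$ be independent $\{0,1\}$-valued sequences satisfying (1), and let all sources start current. For every $t$, Algorithm 1 satisfies*
$$\mathbb EQ_t\le84/\theta. \tag{5}$$
*If $w=1$, then also, for every $i$,*
$$\mathbb P(i\text{ is discarded or behind after slot }t\mid A_i)\le130/\sqrt B. \tag{6}$$
*If some sources start behind, both bounds hold for $t\ge\theta Nw/8$.*

*Proof sketch.* A source's $n$th request may find the queue lengthened by its previous $n-1$ requests. This multiplies an exponential moment of the queue by at most $e^{\theta(n-1)}$. The admission probability (4) more than cancels that factor, so the moment stays bounded within a frame. The suspended sources are then few enough that long frames tend to be followed by shorter ones. A single random variable with a bounded exponential moment controls all earlier frames. Appendix A.3 gives the full proof. □

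Theorem 1 follows by balancing two losses. Discarding sources costs $32\theta V_t$, and the backlog costs at most $84g/\theta$. When $v\le gB$, we use (6) instead.

### 3.3 Matching lower bounds

**Theorem 3 (The gap is tight).** *For every $B\ge1$ and $g,v>0$, there are finite stationary sources satisfying Assumptions 1–3 with $v_{\mathrm W}=v$, such that some plan has $V_t=v$ for all large $t$ and every feasible policy has*
$$G_t\le v-\Delta(v)/6\qquad\text{for all }t.$$
*For every $N\ge2B$, there is an instance of this kind with $N$ sources and gap at least $g\sqrt N/8$.*

**Proposition 3 (Two necessary assumptions).** *If the sources may be dependent, the long-run gap can be $gN/4$. If they are independent but a visit reveals only part of the state, it can be $g(N-B)$.*

The second obstruction concerns what a visit returns. The proof of (3) uses the Markov property only to simulate logs. If visits return real logs, (3) holds for arbitrary independent processes.

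## 4 Learning unknown dynamics

Now let each source be a time-homogeneous chain on at most $S$ states, with finite action sets and known payoffs. The transition matrices and initial laws are unknown. The chains may be periodic or reducible. Let $Tv^*$ be the largest total payoff over $T$ slots of a feasible policy that knows the model.

**Theorem 4 (Learning without mixing).** *Under Assumptions 1–3 and the conditions above, for every $T\ge2$ and $\delta\in(0,1]$, a feasible polynomial-time learner satisfies*
$$Tv^*-\sum_{t\le T}G_t\le130\,T\Delta(v^*)+Cg\Big(\delta NT+\frac{N^{5/2}m^2S^2\log T}{\delta^3}\Big), \tag{7}$$
*where $C$ is an absolute constant. With $\delta=N^{-1/2}$, the right side is $O(g\sqrt N\,T+gN^4m^2S^2\log T)$.*

*Proof sketch.* The learner works in blocks. It spends a random fraction $\delta$ of them watching $B$ sources continuously. In the others, it visits every source once and applies Theorem 1 to a sampled model. Since visits do not affect the sources, the watched blocks are a fair sample of the situations that occur. The learner only needs to predict the next block from the present state, and Theorem 1 applies from any initial law. Appendix B gives the full proof. □

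## 5 Related work

**Refresh scheduling and remote estimation.** When payoffs depend only on age, there are closed-form indices (Avrachenkov & Borkar, 2018; Anonymous, 2026) and an approximation scheme for concave recharging rewards (Kleinberg & Immorlica, 2018). For general finite Markov sources, Chen & Liew (2022) prove asymptotic optimality of an index policy when channels and sources grow in proportion. They also allow unreliable channels, which we do not. Zanni et al. (2026) give a sufficient indexability condition for pull-based estimation of general Markov sources.

**Gaps of Whittle's relaxation.** Guha et al. (2010) give a $(2+\varepsilon)$-approximation for two-state channels and show that the relaxation can be off by a factor $e/(e-1)$. There only a visited arm pays, so $v\le gB$, and a constant relative gap at $B=1$ agrees with (2). Running relaxed policies in the background is an idea we take from Hong et al. (2023), whose bound depends on a synchronization time. Zhang et al. (2025) obtain an $O(1/\sqrt N)$ gap per arm for fully heterogeneous arms, with proportional budgets and a mixing assumption. Finite-horizon bounds such as those of Brown & Smith (2020) have constants that grow with the horizon. The last three works allow controlled dynamics. We restrict actions to observation, and obtain an absolute constant at every budget and horizon.

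**Queues and contention.** The order $1/\varepsilon$ in Theorem 2 is the one Kingman (1962) proved for renewal arrivals. Frames sized by the backlog resemble gated polling (Takagi, 1986), and random discarding is standard in contention resolution (Chekuri et al., 2014). The quota law (4) is what removes the assumptions on temporal dependence.

**Learning.** Upadhyay et al. (2020) learn Poisson change rates for randomized crawl policies. Anonymous (2026) proves bounded excess cost for a two-source class, and for several memoryless sources under capacity and cycle conditions. Ortner et al. (2012) compete with the exact optimum for restless Markov arms, using joint planning and constants that depend on mixing times and a diameter. Theorem 4 accepts the gap (2) in exchange for polynomial time and no mixing assumption. Its estimation step is the fractional-posterior argument of Zhang (2006). Han et al. (2021) showed that a Markov chain can be predicted without a spectral gap.

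## 6 Scope and limitations

**Constants and weights.** We have not optimized the constant 130, so (3) is informative only for large systems. The bound uses the largest payoff scale $g$ and can be loose when weights are very unequal. We report no experiments.

**Model.** Visits are reliable, immediate and of equal size. Payoffs add across sources, and any variation over time is known in advance. Unbounded losses and tasks that need several copies to be correct together are not covered.

**Scope of the guarantees.** Algorithm 1 is randomized, and our results do not concern the Whittle index policy. Theorem 3 concerns the distance to the relaxation. It does not exclude efficient policies that are closer to the feasible optimum.

## 7 Conclusion

For independent Markov sources with exact visits and bounded additive payoffs, enforcing the budget in every slot costs $\Theta(\min\{\sqrt{gv},v/\sqrt B\})$ in the worst case. An agent with a large working set can therefore plan for its sources separately, even with one visit per step. Conditional sampling replaces the observations it misses, and random quotas keep the number of sources behind small.

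## A Proofs

### A.1 Proof of Proposition 1

Given a feasible policy, let the rule for source $i$ privately simulate all other sources. It runs the policy on these and the real source $i$, and copies the policy's visits and actions at $i$. By independence, it has the same visit probabilities and expected payoffs at $i$ as the policy. Thus (1) holds. Replacing actions of negative conditional payoff by the default, without changing any request, gives the required plan.

For finite sources, let $\sigma$ record the time and result of a rule's last request, or that there has been none. The conditional law of $X_i(t)$ given the rule's history depends only on $\sigma$. Let $z_{i,t}(\sigma,a)$ be the probability of entering slot $t$ with record $\sigma$ and choosing $A_i(t)=a$. These variables satisfy linear flow equations and (1). The payoff is at most the linear function obtained by taking the best action for each updated record. Conversely, choosing $a$ with probability proportional to $z_{i,t}(\sigma,a)$ realizes any feasible flow. With at most $S$ states per source, there are $O(NST^2)$ variables. ■

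### A.2 Proof of Proposition 2

When the policy visits $i$ in slot $t$, the simulator observes $X_i(t)$. It draws the states since the previous visit from their conditional law given the two observed endpoints, using fresh randomness. At a first visit, it draws the states in slots $0,\dots,t-1$ given $X_i(t)$. It passes the result to the policy as the log.

We prove two statements by induction over visits. First, the policy's history has the same law in both systems. Second, given that history, the real states of the sources after their last visits are independent across sources. Each follows its chain from the last observed state, or from its initial law if it has not been visited.

Both statements hold initially. The next visit is chosen from the history, so the observed state has the same conditional law in both systems. Given this state, so does the new log segment. The segment is conditionally independent of the source's future and of the other sources. This follows from the Markov property in the system with logs, and from the fresh randomness in the simulation. Both statements are therefore preserved.

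Hence the actions and real states in each slot have the same joint law in both systems. For finite sources, the conditional draws take polynomial time using products of transition matrices. ■

### A.3 Proof of Theorem 2

We use $\theta^2B=1/w$ and the following consequence of (4):
$$\mathbb P(1\le K_i\le k)\le2\theta k\qquad(k\ge0). \tag{8}$$
For deterministic times $s<u$, define
$$n_i(s,u)=\sum_{s<k\le u}A_i(k),\qquad a_i^s(k)=A_i(k)\,\mathbf 1\{n_i(s,k)\le K_i\},$$
$$Z(s,u)=\max_{s\le j\le u}\ \sum_{j<k\le u}\Big(\sum_i a_i^s(k)-(1-16\theta)B\Big),$$
$$F(s,u)=\#\{i:1\le K_i<n_i(s,u)\},\qquad Y(s,u)=Z(s,u)+F(s,u).$$
These variables depend only on the requests and quotas.

**Step 1. One window has a small exponential moment.** We show that
$$\mathbb E e^{\theta Y(s,u)/2}\le\sqrt6\,e^{1.02(u-s)/w}. \tag{9}$$

List the pairs $(k,i)$ with $s<k\le u$ by slot and then by source. Start from $Z=0$, and at pair $(k,i)$ update
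$$Z'=(Z+a-b)^+,\qquad a=a_i^s(k),\quad b=(1-16\theta)x,\quad x=x_i(k).$$
The final value is the largest suffix sum of the increments. By (1), it is at least $Z(s,u)$.

Consider one update, and put
$$\varphi=\mathbb Ee^{\theta Z},\quad n=n_i(s,k),\quad \bar x=(1-32\theta)x,\quad \gamma=(1-32\theta)\,\mathbb E\big[A_i(k)(1-e^{-\theta(n-1)})\big]\ge0.$$
Let $Z^\circ$ be the value of the same recursion with all arrivals of source $i$ replaced by zero. Then $Z^\circ\le Z$, and $Z^\circ$ is independent of $(A_i,K_i)$. On $\{a=1\}$, source $i$ has had $n-1$ earlier arrivals, so $Z\le Z^\circ+n-1$. By (4),
$$\mathbb E[e^{\theta Z}a]\le\mathbb Ee^{\theta Z^\circ}\cdot(1-32\theta)\,\mathbb E\big[A_i(k)e^{-\theta(n-1)}\big]\le\varphi(\bar x-\gamma). \tag{10}$$
The inequality $y^2\ge1-2(1-y)$, applied to $y=e^{-\theta(n-1)}$, gives
$$\mathbb Ea=(1-32\theta)\,\mathbb E\big[A_i(k)e^{-2\theta(n-1)}\big]\ge\bar x-2\gamma. \tag{11}$$

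Let $f(z)=e^{\theta z}-\theta z$. Its minimum is at zero, so $f(z^+)\le f(z)$. Also $e^y\le1+y+y^2$ for $|y|\le1$, and $(a-b)^2\le a+b$. Hence
$$f(Z')-f(Z)\le\theta(e^{\theta Z}-1)(a-b)+\theta^2e^{\theta Z}(a+b).$$
Take expectations and use (10), (11) and $b-\bar x=16\theta x$. This gives
$$\mathbb Ef(Z')-\mathbb Ef(Z)\le-16\theta^2x(\varphi-1)-\theta\gamma(\varphi-2)+2\theta^2x\varphi.$$
If $\varphi\ge2$, the right side is nonpositive. If $\varphi<2$, then $\mathbb Ef(Z')\le e^\theta\varphi<3$. Since $f(0)=1$, induction gives $\mathbb Ef(Z)\le3$ after every update. As $e^{\theta z}\le2f(z)$, we obtain $\mathbb Ee^{\theta Z(s,u)}\le6$.

The variable $F(s,u)$ is a sum of independent indicators. By (8) and (1), its mean is at most $2\theta B(u-s)$. Since $e^\theta-1\le1.02\,\theta$ for $\theta\le1/32$,
$$\mathbb Ee^{\theta F(s,u)}\le e^{2.04(u-s)/w}.$$
Cauchy–Schwarz proves (9).

**Step 2. One variable controls all windows.** Fix $t\ge1$. Call the nonnegative multiples of $w$ grid points, and write $d(s)=(t-s)/w$. Define
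$$\Xi=\max\Big\{0,\ \max_{s,u}\big[\theta Y(s,u)/2-2d(s)\big]\Big\},$$
where $s<t$ is a grid point and $u\in(s,t]$ is a grid point or equals $t$. The $j$th most recent such $s$ has $d(s)>j-1$ and admits $j$ values of $u$. By (9),
$$\mathbb Ee^{\Xi}\le1+\sqrt6\sum_{j\ge1}je^{-0.98(j-1)}=1+\frac{\sqrt6}{(1-e^{-0.98})^2}<7.3<e^2.$$
Thus $\mathbb E\Xi\le2$. On every trajectory, each of these windows satisfies
$$\theta Y(s,u)\le2\Xi+4d(s). \tag{12}$$

**Step 3. The frame containing $t$ is short.** Frames begin and end at grid points. Consider a frame $(s,s+\ell w]$, and let $q_u$ be the queue length after slot $u$, with $q_s=Q_s$. A source that joins the queue on a request in slot $u$ has $a_i^s(u)=1$. Therefore
$$q_u\le\Big(q_{u-1}+\sum_i a_i^s(u)-B\Big)^+.$$
Unrolling this recursion gives $q_u\le(Q_s-16\theta B(u-s))^++Z(s,u)$. At most $F(s,u)$ sources are suspended, and $\theta Q_s<16\ell$. Consequently, throughout the frame,
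$$\theta Q_u\le16\Big(\ell-\frac{u-s}{w}\Big)+\theta Y(s,u). \tag{13}$$

Put $\eta=1+\Xi/8$. We claim that every frame with $s<t$ satisfies
$$\ell\le2\eta+d(s)/2. \tag{14}$$
If all sources start current, the first frame has $\ell=1$. Otherwise it has $\ell\le1+\theta N/16$, which satisfies (14) when $t\ge\theta Nw/8$.

Suppose a frame satisfies (14) and ends at $s'<t$. Since $d(s)=\ell+d(s')$, we have $d(s)\le4\eta+2d(s')$. By (12) and (13), the next frame has
$$\ell'\le1+\frac{2\Xi+4d(s)}{16}=\eta+\frac{d(s)}4\le2\eta+\frac{d(s')}2.$$
This proves the claim.

The frame containing $t$ has $d(s)\le\ell$. Equations (12)–(14) now give
$$\ell\le4+\Xi/2,\qquad\theta Q_t\le16\ell+2\Xi\le64+10\,\Xi. \tag{15}$$
Taking expectations proves (5).

**Step 4. A single source is rarely behind.** Let $w=1$, fix $i$, and condition on $A_i$. Define $\Xi^\circ$ like $\Xi$, with source $i$ deleted. It is independent of $(A_i,K_i)$, and Steps 1–2 give $\mathbb E\Xi^\circ\le2$. Source $i$ adds at most $K_i+1$ to any $Y(s,u)$, so
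$$\Xi\le\Xi^\circ+\theta(K_i+1)/2.$$
From $1-e^{-2\theta}\ge2\theta(1-\theta)$ we get
$$\mathbb E(K_i+1)=\frac{1-32\theta}{1-e^{-2\theta}}+1\le\frac1{2\theta}.$$
Hence $\mathbb E[\Xi\mid A_i]\le9/4$. We bound three events.

First, the source is discarded with probability $32\theta$.

Second, given everything before the draw in slot $t$, a member of the queue is left unserved with probability at most $q_t/B=\theta^2q_t$. By (15), source $i$ remains queued with probability at most $(64+22.5)\theta$.

Third, if it is suspended in slot $t$, then $K_i+1\le n_i(s,t)\le\ell\le4+\Xi^\circ/2+\theta(K_i+1)/4$. Thus
$$1\le K_i\le\tfrac{128}{127}\big(4+\Xi^\circ/2\big)-1.$$
The right side is independent of $K_i$ and has mean below 5. By (8), this event has probability at most $10\theta$.

The three bounds sum to less than $130\theta$, which proves (6). ■

### A.4 Proof of Theorem 1

Put $M=\max\{B,v/g\}$ and $w=\max\{1,\lfloor v/(gB)\rfloor\}$. Then $\Delta(v)=v/\sqrt M$ and $M/2<Bw\le M$. We construct a policy satisfying, for every $t$,
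$$V_t-G_t\le\frac1{\sqrt M}\times\begin{cases}130\,V_t,&v\le gB,\\ 46\,V_t+84\,v,&v>gB.\end{cases} \tag{16}$$
Averaging over $\mathcal T$ then gives (3).

If $Bw<1024$, then $\sqrt M<46$, and taking default actions satisfies (16). Otherwise, by Proposition 2, we may assume that visits return logs. Run the rules on the true trajectories and apply Algorithm 1 to their requests. These sequences are independent and satisfy (1). The algorithm is implementable because it needs a request count only when a current source makes a request, and the agent then knows that rule's entire earlier history.

Let $I_i(t)$ indicate that source $i$ is retained and current after slot $t$. Take the rule's action if $I_i(t)=1$, and the default otherwise. The action is allowed because a current source with $A_i(t)=1$ was visited in slot $t$.

The indicator $I_i(t)$ is determined by the rules' histories through $t$, the quotas and the service draws. By independence, conditioning on all of these leaves the expected payoff of rule $i$ equal to $v_i(t)\in[0,g]$. Hence
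$$V_t-G_t=\sum_i\mathbb E\big[v_i(t)(1-I_i(t))\big],\qquad G_t\ge0. \tag{17}$$

If $v\le gB$, then $w=1$ and $M=B$. The scheduler depends on rule $i$ only through $A_i$, so $I_i(t)$ and $v_i(t)$ are independent given $A_i$. Now (6) gives the first case of (16). If $v>gB$, then (5) bounds (17) by
$$32\theta V_t+\frac{84g}\theta\le\frac{32\sqrt2\,V_t}{\sqrt M}+84g\sqrt M.$$
Since $gM=v$, this gives the second case. ■

**Remark 1 (A free initial look).** Suppose the rules are told $X_i(0)$ but the agent is not. Start every source behind, so that its first log supplies this state. If $v\le gN$, then $w\le N/B$ and $\theta Nw/8\le m\sqrt N$. Thus (16) holds for $t\ge m\sqrt N$, and $G_t\ge0$ for all $t$.

### A.5 Proofs of Corollaries 1 and 2

We first show that, for every $H$,
$$\frac{v_{\mathrm W}}{1+N/(BH)}\le U_H\le v_{\mathrm W}. \tag{18}$$
Repeating a family of $H$-slot rules proves the upper bound.

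For the lower bound, take a family on a long horizon and pad it with idle slots to a multiple of $H$. Each source picks one of the pieces of length $H$ uniformly. Its new rule makes a request in the first slot and treats the result as the state at the start of that piece. It draws the earlier trajectory from the stationary conditional law, replays the old rule, and follows it through the piece. The average value is unchanged, and the average load is at most $B+N/H$. Activating each new rule with probability $(1+N/(BH))^{-1}$ restores the budget. Letting the horizon grow proves (18).

Take $H=N^2$. Since $v_{\mathrm W}/N\le\Delta(v_{\mathrm W})$, some $H$-slot family has average value $u$ with $v_{\mathrm W}-2\Delta(v_{\mathrm W})\le u\le v_{\mathrm W}$. For finite sources, the linear program of Appendix A.1 with an averaged budget finds one.

Let each source idle for an independent uniform number of slots in $\{0,\dots,H-1\}$ and then repeat its rule, restarting it every $H$ slots. By stationarity, this is a plan with $V_t=u$ for $t\ge H$. Before slot $H$, its request probabilities are no larger. Theorem 1 with $v=u$ proves Corollary 1, the case $u=0$ being trivial.

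For Corollary 2, use Proposition 1 and Theorem 1 if $N\ge(130/\varepsilon)^2$. Otherwise $N$ is bounded in terms of $\varepsilon$. Dynamic programming over the at most $(ST+1)^N$ joint records of Appendix A.1 then finds the optimum in polynomial time. ■

### A.6 Proofs of Theorem 3 and Proposition 3

Fix an integer $D\ge1$ and $0<\lambda\le g$. Put $k=BD$ and take $2k$ sources. Each source is permanently *active* with probability $1/2$, independently, and has an independent fair sign for every slot. Its state in slot $t$ consists of its activity bit and the signs of slots $t,\dots,t+D-1$. Action $y\in\{-1,0,1\}$ pays $\lambda y$ times the current sign if the source is active, and zero otherwise. No family of rules earns more than $\lambda k$ in a slot.

Split the sources into $2D$ groups of size $B$. Request group $j$ in slot $j$. After slot $2D$, request its active members whenever $t\equiv j\pmod D$. The expected load is $B$ in every slot, and $V_t=\lambda k$ for $t\ge3D$. Thus $v_{\mathrm W}=\lambda k$.

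A feasible policy knows the current signs of at most $k$ sources, because only visits in the last $D$ slots reveal them. Every other source has conditional expected payoff zero. If $J\sim\operatorname{Bin}(2k,1/2)$ counts the active sources, then
$$\lambda k-G_t\ge\lambda\,\mathbb E(k-J)^+=\frac{\lambda k}2\binom{2k}k4^{-k}\ge\frac{\lambda\sqrt k}4.$$
Given $v$, choose $D=\lceil v/(gB)\rceil$ and $\lambda=v/k$. Then $k\le2\max\{B,v/g\}$, and the gap is at least $\Delta(v)/6$. Given $N\ge2B$, choose $D=\lfloor N/(2B)\rfloor$ and $\lambda=g$, and add sources with zero payoff. Then $k\ge N/4$. This proves Theorem 3.

For dependent sources, use one activity bit for all $N=2k$ sources and take $\lambda=g$. The same rules satisfy (1) and earn $gk$. A feasible policy earns at most $gk/2$, so the gap is at least $gN/4$.

For partial observations, let each source independently mark each slot $t>m$ with probability $B/N$. Each mark carries an independent fair sign. The state consists of the marked set, the current sign if there is one, and the product of all signs so far. A visit reveals only the first two. Action $y\in\{-1,0,1\}$ pays $gy$ times the product.

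A plan can read the marked sets in the first $m$ slots and then request every marked slot. It satisfies (1) and earns $gN$ per slot. With probability tending to one as $t\to\infty$, every set of $B+1$ sources has shared a marked slot by time $t$. On that event, a feasible policy has read all the signs of at most $B$ sources. An unread sign makes a source's conditional expected payoff zero, so $\limsup_tG_t\le gB$. ■

## B Proof of the learning guarantee

**The learner.** Put $L=\lceil2m\sqrt N\rceil$ and $H=\lceil L/\delta\rceil$. Divide time into blocks of $H$ slots, and take default actions in a final incomplete block. Partition the sources into $m$ groups of size at most $B$. Each block is independently a *survey* with probability $\delta$. In a survey, the learner visits one uniformly chosen group in every slot and takes default actions.

Let $c_i(x,x')$ count the transitions of source $i$ seen within earlier surveys. Before each block, draw a matrix $\widehat P_i$ with independent rows, where row $x$ is Dirichlet with parameters $1+c_i(x,\cdot)/2$.

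In a block that is not a survey, the learner visits the $m$ groups in its first $m$ slots, taking default actions. Call these observations $z$. Given $z$, the model $\widehat P$ specifies independent laws for the states in the block's $m$th slot. Under this model, the learner computes an optimal plan for the remaining slots, with rules that are told those states. Let $H\widehat v(z)$ be its total value. The learner executes the plan as in Remark 1 with $v=\widehat v(z)$. If this value is zero, or an observation is impossible under $\widehat P$, it takes default actions for the rest of the block.

**Step 1. The sampled models predict most blocks.** Let $p$ and $\widehat p$ be the laws of source $i$'s path through block $k$ under the true matrix $P_i$ and under $\widehat P_i$. Start both from the true state in the block's first slot. Put
$$h_{i,k}=1-\sum_\omega\sqrt{p(\omega)\widehat p(\omega)}.$$
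Let $\pi$ be the uniform prior on transition matrices. Using the counts before block $k$, define
$$W_k=\int\prod_{x,x':\,c_i(x,x')>0}\Big(\frac{P'(x,x')}{P_i(x,x')}\Big)^{c_i(x,x')/2}\,\pi(dP').$$
The normalized integrand is the law of $\widehat P_i$. Source $i$ is surveyed with probability $\delta/m$, independently of its path. Conditional on the past and the first state of the block, the mean of $W_{k+1}/W_k$ is therefore one minus $\delta/m$ times the mean of $h_{i,k}$. By Jensen's inequality,
$$\mathbb E\log W_{k+1}-\mathbb E\log W_k\le-(\delta/m)\,\mathbb Eh_{i,k}.$$

The matrices with $P'\ge(1-1/T)P_i$ entrywise have prior mass at least $T^{-S^2}$. On them, the integrand is at least $(1-1/T)^{T/2}\ge1/2$. Since $W_1=1$, summing gives
$$\sum_k\mathbb Eh_{i,k}\le\frac m\delta\,(S^2\log T+1). \tag{19}$$

Let $\tau_k$ be the total variation distance between the two joint laws of all $N$ paths in block $k$. Their Hellinger affinity is $\prod_i(1-h_{i,k})$, so $\tau_k^2\le2\sum_ih_{i,k}$. Hence
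$$4\tau_k\le\delta+\frac{4\tau_k^2}\delta\le\delta+\frac8\delta\sum_ih_{i,k}. \tag{20}$$

**Step 2. A well-predicted block has a small shortfall.** Define $\Phi(v)=(v-130\Delta(v))^+$ for $v\ge0$ and $\Phi(v)=0$ for $v<0$. Since $\Delta$ is concave and nondecreasing with $\Delta(0)=0$, the function $\Phi$ is convex, nondecreasing and 1-Lipschitz.

Run an optimal known-model policy on the same source paths as the learner. Condition on both histories before block $k$, the states in its first slot, and $\widehat P$. Let $\mu_k$ be the optimal policy's conditional expected payoff in the block.

Suppose first that the block's paths are generated by $\widehat P$. Given $z$, the sources are independent. A rule told its source's state in slot $m$ can draw the earlier part of its block path conditionally and simulate the other sources. As in Appendix A.1, such rules reproduce the comparison policy after slot $m$. Its expected payoff in those slots, given $z$, is thus at most $H\widehat v(z)$. By (16) and Remark 1, the learner's expected payoff given $z$, in a block that is not a survey, is at least $H\Phi(\widehat v(z))-gNL$.

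Changing the path law between $P$ and $\widehat P$ changes either policy's expected block payoff by at most $2gNH\tau_k$. Thus, under $\widehat P$,
$$H\,\mathbb E\widehat v(z)\ge\mu_k-gNm-2gNH\tau_k.$$
Apply Jensen's inequality to $\Phi$ and return to the true law. Since $m\le L\le\delta H$, the learner's expected payoff in a block that is not a survey is at least
$$H\Phi(\mu_k/H)-gNH(2\delta+4\tau_k).$$
Allowing for surveys subtracts at most a further $\delta gNH$.

**Step 3. Summing over blocks.** The complete blocks satisfy $\sum_k\mathbb E\mu_k\ge Tv^*-gNH$. Convexity, $\Phi(0)=0$ and the Lipschitz bound give
$$\sum_kH\,\mathbb E\Phi(\mu_k/H)\ge T\Phi(v^*)-gNH.$$
Combining this with (19) and (20),
$$\sum_{t\le T}G_t\ge T\Phi(v^*)-4\delta gNT-gNH-\frac{8gN^2mH}{\delta^2}(S^2\log T+1).$$
Since $H=O(m\sqrt N/\delta)$, this proves (7). ■
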